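\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Problem}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M^2}
\newcommand{\Ham}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{A Maximum Principle for Mean-Field Stochastic Partial Differential Equations with Lipschitz, Directionally Differentiable Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We prove a necessary maximum principle for strongly monotone mean-field stochastic partial differential equations with nondifferentiable coefficients. The drift and the diffusion are Lipschitz in the state, its mean and the control, and have one-sided directional derivatives along the optimal pair. The costs are locally Lipschitz with linearly growing constants, and the control set is closed. No nondegeneracy or compactness is assumed. The adjoint process is adapted to the given Brownian filtration and satisfies an exact pointwise inclusion in a subset of Clarke's subdifferential of the Hamiltonian. If the costs also have directional derivatives, the inclusion holds for the limiting subdifferential, without convexification. A three-dimensional example shows that the principle can fail, even in Clarke's form, when the drift and the diffusion are only Lipschitz. We also prove sufficiency under convexity and apply the principle to a nonsmooth Cauchy problem.
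\end{abstract}

\section{Introduction}

The maximum principle for stochastic partial differential equations goes back to Bensoussan (1983). Tang and Meng (2016) established it for the mean-field stochastic partial differential equation (MF-SPDE)
\[
dX=[-AX+h(t,X,\E X,u)]\,dt+g(t,X,\E X,u)\,dW .
\]
Their well-posedness theory needs only Lipschitz coefficients. Their maximum principle needs continuously differentiable coefficients and costs, and a convex control set. Jumps and more general mean-field terms were later treated by Dumitrescu, {\O}ksendal and Sulem (2017). For nonconvex control sets, the second-order principle of Peng (1990) was extended to infinite dimensions by Du and Meng (2012), L\"u and Zhang (2012) and Fuhrman, Hu and Tessitore (2013); see also Hu, Liu and Tang (2026). Mean-field versions are given by Buckdahn, Djehiche and Li (2011) and Spille and Stannat (2026a, 2026b). These results require derivatives in the state, so they exclude coefficients such as $X^+$ and $|X-\E X|$.

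For ordinary differential equations, Clarke (1976) showed that Lipschitz continuity is enough. Deterministic nonsmooth parabolic equations are studied by Meyer and Susu (2017), and nonsmooth problems in Wasserstein space by Urrea and Treum\'un (2026). In the stochastic case, Mezerdi (1988) treated a Lipschitz drift by stable convergence. Bahlali, Mezerdi and Ouknine (1996) allowed Lipschitz coefficients under uniform ellipticity. Bahlali, Djehiche and Mezerdi (2007) allowed degenerate noise, with an adjoint process on an enlarged probability space. Menoukeu-Pamen and Tangpi (2023) considered measurable drifts with additive noise. These four works concern finite-dimensional equations with uncontrolled diffusion.

The main obstacle is a lack of compactness. If the coefficients are smoothed, the adjoint equations contain products $(h^n_x)^*p^n$ and $(g^n_x)^*q^n$ in which both factors converge only weakly. This happens even for a one-dimensional state.

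In this paper we obtain the maximum principle without differentiability. The results are as follows.
\begin{enumerate}
\item Let $h$ and $g$ be Lipschitz and directionally differentiable along the optimal pair, and let the costs be locally Lipschitz with linearly growing constants. Then an exact maximum principle holds on the given filtration (Theorem \ref{thm:nec}). The diffusion may be controlled, degenerate and nonsmooth, and the control set may be any closed set. Under a strong monotonicity condition, the nonsmooth terms may be of top order. For differentiable data and a convex control set we recover Theorem 5.4 of Tang and Meng (2016).
\item If the costs are directionally differentiable too, the adjoint inclusion holds without taking a convex hull. It is then strictly stronger than Clarke's inclusion (Remark \ref{rem:strict}).
\item The hypothesis of directional differentiability of $h$ and $g$ cannot be deleted. Theorem \ref{thm:ex} gives a Lipschitz problem in $\R^3$ whose optimal control has no adjoint process in Clarke's sense.
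\end{enumerate}
To our knowledge these results are new even for finite-dimensional stochastic equations without mean-field terms. They are first-order results. They contain neither Peng's second-order condition nor the results for discontinuous drifts.

The proof first passes to a positively homogeneous tangent problem, as Flegel and Kanzow (2006) do for finite-dimensional complementarity problems. By homogeneity, we may then translate the constraints by any amount without enlarging the subdifferentials involved. We choose a translation at which a convex auxiliary function is Fr\'echet differentiable, and the approximate multipliers then converge strongly. Obtaining strong convergence from generic differentiability is a classical device; see Ekeland and Lebourg (1976). The closest nonconvexified condition in function spaces that we know is due to Harder and Wachsmuth (2022), who treat a class of complementarity problems in Lebesgue spaces by another method.

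Section 2 fixes the notation. Section 3 treats the forward and backward equations. Section 4 proves an abstract multiplier rule. Section 5 contains the necessary and sufficient maximum principles and the counterexample. Section 6 gives an application, and Section 7 concludes.

\section{Notations}

Let $W$ be a real Brownian motion on a complete probability space $(\Omega,\mathscr F,\mathbb P)$. Let $(\mathscr F_t)_{0\le t\le T}$ be its augmented natural filtration and $\mathscr P$ the predictable $\sigma$-algebra. Let $V\subset H\subset V^*$ be a Gelfand triple of real separable Hilbert spaces, and let $U$ be another such space. The embeddings need not be compact. Inner products are written $(\cdot,\cdot)$ and duality pairings $\la\cdot,\cdot\ra$.

For a separable Hilbert space $F$, let $\M(F)$ be the space of predictable $F$-valued processes that are square integrable on $[0,T]\times\Omega$. Let $\mathbb S$ be the space of adapted processes with continuous paths in $H$ and
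\[
\|X\|_{\mathbb S}^2=\E\sup_{t\le T}\|X(t)\|_H^2+\E\int_0^T\|X(t)\|_V^2\,dt<\infty .
\]

Throughout, $G$ is a fixed one of the two spaces $H$ and $V$, so that $G^*$ is $H$ or $V^*$. The choice $G=H$ is the setting of Tang and Meng (2016). The choice $G=V$ allows nonlinear terms of top order. Put
\[
Z=G\times G\times U,\qquad
\mathbb W=\M(Z)\times L^2(\mathscr F_T;H\times H),\qquad
\mathbb Y=\M(G^*\times H).
\]
Points of $Z$ are written $z=(x,x',u)$. The letter $K$ denotes a constant that may change from line to line.

\section{Forward and Backward Mean-Field Equations}

Let $A:[0,T]\times\Omega\to\mathscr L(V,V^*)$ be predictable. Let $h$ and $g$ be $\mathscr P\otimes\mathscr B(Z)$-measurable maps with values in $G^*$ and $H$ respectively.

\begin{ass}\label{ass:state}
There are constants $\alpha>\alpha'\ge0$ and $\lambda,C\ge0$ such that the following hold for all $(t,\omega)$.
\begin{enumerate}
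\item[(i)] (Boundedness and coercivity) $\|A(t)\|\le C$ and $2\la A(t)x,x\ra\ge\alpha\|x\|_V^2-\lambda\|x\|_H^2$.
\item[(ii)] (Lipschitz continuity) $(h(\cdot,0),g(\cdot,0))\in\mathbb Y$, and
\[
\|h(t,z)-h(t,\tilde z)\|_{G^*}+\|g(t,z)-g(t,\tilde z)\|_H\le C\|z-\tilde z\|_Z .
\]
\item[(iii)] (Strong monotonicity) If $\Delta$ denotes the difference between the values at two points of $V\times V\times U$ with the same third component, then
\[
2\la-A\Delta x+\Delta h,\Delta x\ra+\|\Delta g\|_H^2
\le-\alpha\|\Delta x\|_V^2+\alpha'\|\Delta x'\|_V^2+\lambda\big(\|\Delta x\|_H^2+\|\Delta x'\|_H^2\big).
\]
\end{enumerate}
\end{ass}

For $G=H$, condition (iii) follows from (i) and (ii) after increasing $\lambda$. The next result is proved by the parameter extension method used by Tang and Meng (2016).

\begin{thm}[{\bf Well-posedness}]\label{thm:wp}
Under Assumption \ref{ass:state}, for all $x_0\in H$, $u\in\M(U)$ and $r=(r_1,r_2)\in\mathbb Y$, the equation
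\begin{equation}\label{eq:state}
dX=[-AX+h(t,X,\E X,u)+r_1]\,dt+[g(t,X,\E X,u)+r_2]\,dW,\qquad X(0)=x_0,
\end{equation}
has a unique solution $X^r\in\mathbb S$. Moreover,
\begin{equation}\label{eq:stab}
\|X^r-X^{\tilde r}\|_{\mathbb S}\le K\|r-\tilde r\|_{\mathbb Y},
\end{equation}
with $K$ independent of $x_0$ and $u$.
\end{thm}

\begin{proof}
Replace $(h,g)$ by $(\rho h,\rho g)$, where $0\le\rho\le1$. By (i) and $\rho^2\le\rho$, Assumption \ref{ass:state} holds with the same constants. Apply It\^o's formula to $\|\Delta X\|_H^2$, where $\Delta X$ is the difference of two solutions. For each $\eps>0$, the drift terms containing $\Delta r$ are bounded by
\[
\eps\big(\|\Delta X\|_V^2+\|\E\Delta X\|_V^2\big)+K_\eps\|\Delta r\|^2_{G^*\times H}.
\]
Take $2\eps<\alpha-\alpha'$ and use $\|\E\Delta X\|^2\le\E\|\Delta X\|^2$ in $V$ and in $H$. The Gronwall and Burkholder--Davis--Gundy inequalities give \eqref{eq:stab}, uniformly in $\rho$. This also proves uniqueness.

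For $\rho=0$ the equation is linear and has a solution in $\mathbb S$ (Krylov and Rozovskii, 1981). Suppose that it is solvable at $\rho_0$ for every $r$. Given $\tilde X\in\mathbb S$, solve it with the forcing $r+(\rho-\rho_0)(h,g)(t,\tilde X,\E\tilde X,u)$. By \eqref{eq:stab}, this defines a contraction of $\mathbb S$ whenever $|\rho-\rho_0|$ is below a fixed positive number. Finitely many steps reach $\rho=1$.
\end{proof}

For $r\in\mathbb Y$, let $Y^r$ be the solution of
\[
dY^r=(-AY^r+r_1)\,dt+r_2\,dW,\qquad Y^r(0)=0 .
\]
For $Y\in\mathbb S$ and $v\in\M(U)$, put
\[
\Lambda(Y,v)=\big((Y,\E Y,v),\,(Y(T),\E Y(T))\big)\in\mathbb W .
\]
An element of $\mathbb W^*$ is a pair $(\zeta,\eta)$, with $\zeta=(\zeta_x,\zeta_{x'},\zeta_u)\in\M(Z^*)$ and $\eta=(\eta_x,\eta_{x'})\in L^2(\mathscr F_T;H\times H)$. We associate with it the backward equation
\begin{equation}\label{eq:adj}
dp=-\big[-A^*p+\zeta_x+\E\zeta_{x'}\big]\,dt+q\,dW,\qquad p(T)=\eta_x+\E\eta_{x'} .
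\end{equation}
Its operator is bounded and coercive, its forcing is in $\M(V^*)$, and its terminal value is in $L^2(\mathscr F_T;H)$. By the standard linear theory it has a unique solution $(p,q)\in\mathbb S\times\M(H)$; see Bensoussan (1983) and Du and Meng (2010). It\^o's formula for $(p,Y^r)_H$ gives the duality relation
\begin{equation}\label{eq:dual}
\big\la(\zeta,\eta),\Lambda(Y^r,v)\big\ra
=\E\int_0^T\big[\la r_1,p\ra+(r_2,q)+(\zeta_u,v)\big]\,dt .
\end{equation}

\section{Subdifferentials and a Multiplier Rule}

\subsection{A Subdifferential without Convexification}

Let $F$ be a separable Hilbert space and let $\varphi:F\to\R$ be Lipschitz near $z$. Its upper Dini derivative and its Clarke derivative are
\[
\varphi^+(z;w)=\limsup_{\eps\downarrow0}\frac{\varphi(z+\eps w)-\varphi(z)}{\eps},\qquad
\varphi^\circ(z;w)=\limsup_{y\to z,\ \eps\downarrow0}\frac{\varphi(y+\eps w)-\varphi(y)}{\eps}.
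\]
The function $\varphi^+(z;\cdot)$ is Lipschitz and positively homogeneous. We call $\varphi$ directionally differentiable at $z$ if the first upper limit is a limit for every $w$.

Clarke's subdifferential $\partial_C\varphi(z)$ consists of the $\zeta\in F^*$ with $\la\zeta,\cdot\ra\le\varphi^\circ(z;\cdot)$. A proximal subgradient at $z$ is a $\zeta$ such that $\varphi(z+d)\ge\varphi(z)+\la\zeta,d\ra-\kappa\|d\|^2$ for some $\kappa$ and all small $d$. The limiting subdifferential $\partial_L\varphi(z)$ consists of the weak limits of sequences of proximal subgradients at points tending to $z$. We refer to Clarke et al.\ (1998) for these notions.

\begin{defn}
Let $f:F\to\R$ be Lipschitz and positively homogeneous. We write $\zeta\in\mathcal Df$ if there are $\kappa>0$, points $w_n\in F$ and positive numbers $\delta_n\to0$ such that
\begin{equation}\label{eq:D}
f(w_n+d)\ge f(w_n)+\la\zeta,d\ra-\kappa\|d\|^2-\delta_n\qquad\text{for all }d\in F\text{ and all }n.
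\end{equation}
For $\varphi$ Lipschitz near $z$, we set $\partial_\flat\varphi(z)=\mathcal D[\varphi^+(z;\cdot)]$.
\end{defn}

\begin{lem}\label{lem:sub}
\begin{enumerate}
\item[(a)] $\partial_\flat\varphi(z)\subset\partial_C\varphi(z)$. If $\varphi$ is G\^ateaux differentiable at $z$, then $\partial_\flat\varphi(z)=\{D\varphi(z)\}$.
\item[(b)] If $\varphi$ is directionally differentiable at $z$, then $\partial_\flat\varphi(z)\subset\partial_L\varphi(z)$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $f=\varphi^+(z;\cdot)$ and let $\zeta$ satisfy \eqref{eq:D}.

(a) Replace $d$ by $\theta d$ and use homogeneity. Letting $n\to\infty$ and then $\theta\downarrow0$, we get
\[
\la\zeta,d\ra\le\sup_w\,[f(w+d)-f(w)]\le\varphi^\circ(z;d).
\]
If $f$ is linear, the first inequality forces $\zeta=f$, and this $\zeta$ does satisfy \eqref{eq:D}.

(b) Identify $F^*$ with $F$, and let $\ell$ be a Lipschitz constant of $\varphi$ near $z$. Fix a finite-rank orthogonal projection $P$ and put $Q=I-P$. Fix $n$ such that $\delta=\delta_n<\kappa/4$. For small $\eps$, the function
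\[
\varphi_\eps(d)=\eps^{-1}\big[\varphi(z+\eps w_n+\eps d)-\varphi(z+\eps w_n)\big]
\]
is $\ell$-Lipschitz on the unit ball. It converges to $f(w_n+d)-f(w_n)$ uniformly on the unit ball of $PF$. Hence, for small $\eps$ and $\|d\|\le1$,
\[
\varphi_\eps(d)\ge(\zeta,Pd)-\kappa\|Pd\|^2-2\delta-\ell\|Qd\| .
\]
It follows that
\[
\Psi(d)=\varphi_\eps(d)-(\zeta,Pd)+2\kappa\|Pd\|^2+(\kappa+\ell^2/\delta)\|Qd\|^2
\]
satisfies $\Psi(0)=0$ and $\Psi(d)\ge\kappa\|d\|^2-3\delta$.

By the principle of Stegall (1978), a bounded continuous function on a closed ball of a Hilbert space attains its minimum after adding a suitable, arbitrarily small linear functional. Choose $\|a\|\le\delta$ such that $\Psi+(a,\cdot)$ has a minimizer $d_*$ on the unit ball. Then $\kappa\|d_*\|^2\le4\delta$, so $d_*$ is an interior point. Therefore
\[
\chi=P\zeta-4\kappa Pd_*-2(\kappa+\ell^2/\delta)Qd_*-a
\]
is a proximal subgradient of $\varphi$ at $z+\eps(w_n+d_*)$. We have $\|\chi\|\le\ell$ and $\|P(\chi-\zeta)\|\le8\sqrt{\kappa\delta}+\delta$. Now let $n\to\infty$ and $P\uparrow I$, choosing $\eps$ so that $\eps(\|w_n\|+1)\to0$. The resulting subgradients converge weakly to $\zeta$.
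\end{proof}

The operation $\mathcal D$ passes under an integral sign without producing a convex hull. This distinguishes it from constructions based on weak limits; compare Mehlitz and Wachsmuth (2018).

\begin{lem}\label{lem:loc}
Let $(S,\mu)$ be a $\sigma$-finite measure space. Let $f:S\times F\to\R$ be measurable, with $f(s,\cdot)$ positively homogeneous and $\ell(s)$-Lipschitz for some $\ell\in L^2(\mu)$. Put $I_f(w)=\int f(s,w(s))\,d\mu$ for $w\in L^2(\mu;F)$. If $\zeta\in\mathcal DI_f$, then $\zeta(s)\in\mathcal Df(s,\cdot)$ for almost every $s$.
\end{lem}

\begin{proof}
Take $\kappa,w_n,\delta_n$ from \eqref{eq:D} for $I_f$, and set
\[
e_n(s)=\sup_{d\in F}\big\{f(s,w_n(s))-f(s,w_n(s)+d)+\la\zeta(s),d\ra-\kappa\|d\|^2\big\}\ge0 .
\]
The supremum may be taken over a dense sequence $d_1=0,d_2,\dots$. Let $S_j\uparrow S$ have finite measure. In \eqref{eq:D}, use the simple function that selects the best of $d_1,\dots,d_j$ on $S_j$ and vanishes elsewhere. Monotone convergence gives $\int e_n\,d\mu\le\delta_n$. So $e_n\to0$ almost everywhere along a subsequence, which is the assertion.
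\end{proof}

\subsection{The Multiplier Rule}

In this subsection $\mathbb W$ and $\mathbb Y$ may be any separable Hilbert spaces.

\begin{thm}[{\bf Multiplier rule}]\label{thm:mult}
Let $N:\mathbb W\to\mathbb Y$ and $c:\mathbb W\to\R$ be Lipschitz and positively homogeneous. Let $\mathcal C\subset\mathbb W\times\mathbb Y\times\R$ be a convex cone containing $0$. Suppose that
\begin{equation}\label{eq:pen}
c(w)+\gamma+K\big\|(w-e,\,N(w)-r)\big\|\ge0\qquad\text{for all }w\in\mathbb W,\ (e,r,\gamma)\in\mathcal C .
\end{equation}
Then there are $\sigma\in\mathbb W^*$ and $\pi\in\mathbb Y^*$ such that
\begin{equation}\label{eq:mult}
\sigma\in\mathcal D\big(c+\la\pi,N\ra\big),\qquad
\gamma+\la\sigma,e\ra-\la\pi,r\ra\ge0\quad\text{for all }(e,r,\gamma)\in\mathcal C .
\end{equation}
\end{thm}

\begin{proof}
Identify the spaces with their duals. Write $\Gamma(w)=(w,N(w))$ and $k=(e,r)$. For $y\in\mathbb W\times\mathbb Y$, define
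\[
\psi(y)=\sup\Big\{(y,a)-\tfrac12\|a\|^2-c(w)-\gamma\ :\ w\in\mathbb W,\ (k,\gamma)\in\mathcal C,\ a=\Gamma(w)-k\Big\}.
\]
This function is convex, and \eqref{eq:pen} gives $0\le\psi(y)\le\frac12(\|y\|+K)^2$. Hence it is continuous. A continuous convex function on a Hilbert space is Fr\'echet differentiable on a dense set (Asplund, 1968). Fix any point $y$ of differentiability, with gradient $a_*$.

Let $(w_n,k_n,\gamma_n)$ attain the supremum at $y$ up to an error $\eps_n\downarrow0$, and put $a_n=\Gamma(w_n)-k_n$. For every $d$ we have $\psi(y+d)\ge\psi(y)+(d,a_n)-\eps_n$. Thus, for every $\theta>0$,
\[
\theta\|a_n-a_*\|\le\eps_n+\sup_{\|d\|\le\theta}\big[\psi(y+d)-\psi(y)-(d,a_*)\big].
\]
The last term is $o(\theta)$, so $a_n\to a_*$ in norm. Put $\nu_n=a_n-y$ and write its limit as $\nu=(-\sigma,\pi)$.

The triple $(w_n,k_n,\gamma_n)$ minimizes
\[
c(w)+\gamma+\tfrac12\|\Gamma(w)-k-y\|^2
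\]
up to $\eps_n$. First add $\theta(k,\gamma)$ to $(k_n,\gamma_n)$, where $(k,\gamma)\in\mathcal C$ and $\theta>0$. This gives
\[
\theta\gamma-\theta(\nu_n,k)+\tfrac12\theta^2\|k\|^2\ge-\eps_n .
\]
Letting $n\to\infty$ and then $\theta\downarrow0$, we obtain the second part of \eqref{eq:mult}.

Next replace $w_n$ by $w_n+d$, and put $\Delta=\Gamma(w_n+d)-\Gamma(w_n)$. Then
\[
c(w_n+d)-c(w_n)+(\nu_n,\Delta)+\tfrac12\|\Delta\|^2\ge-\eps_n ,
\]
and hence
\[
c(w_n+d)-c(w_n)+(\nu,\Delta)+\|\Delta\|^2\ge-\eps_n-\tfrac12\|\nu_n-\nu\|^2 .
\]
Since $\|\Delta\|^2\le(1+\mathrm{Lip}(N)^2)\|d\|^2$, this is \eqref{eq:D} for the function $c+\la\pi,N\ra$ and the functional $\sigma$.
\end{proof}

\section{Optimal Control of Nonsmooth Mean-Field Stochastic Partial Differential Equations}

\subsection{Formulation of the Problem}

\begin{ass}\label{ass:cost}
The set $\mathscr U\subset U$ is nonempty and closed. The real functions $l$ and $\Phi$ are $\mathscr P\otimes\mathscr B(Z)$-measurable and $\mathscr F_T\otimes\mathscr B(H\times H)$-measurable respectively. Both $l(\cdot,0)$ and $\Phi(0)$ are integrable, and
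\[
|l(t,z)-l(t,\tilde z)|\le C(1+\|z\|+\|\tilde z\|)\|z-\tilde z\|,\qquad z,\tilde z\in Z.
\]
The same inequality holds for $\Phi$ on $H\times H$.
\end{ass}

Let $\mathcal A$ be the set of $\mathscr U$-valued processes in $\M(U)$. Fix $x_0\in H$. The state associated with $u\in\mathcal A$ is the solution $X$ of \eqref{eq:state} with $r=0$.

\begin{pro}\label{pro}
Minimize over $u\in\mathcal A$ the cost
\[
J(u)=\E\Big[\int_0^Tl(t,X,\E X,u)\,dt+\Phi(X(T),\E X(T))\Big].
\]
\end{pro}

For an admissible pair $(\bar u;\bar X)$, write $\bar z=(\bar X,\E\bar X,\bar u)$ and $\bar z_T=(\bar X(T),\E\bar X(T))$.

\begin{ass}\label{ass:dir}
For almost every $(t,\omega)$ and every $w\in Z$, the limits
\[
h'(t;w)=\lim_{\eps\downarrow0}\frac{h(t,\bar z(t)+\eps w)-h(t,\bar z(t))}{\eps},\qquad
g'(t;w)=\lim_{\eps\downarrow0}\frac{g(t,\bar z(t)+\eps w)-g(t,\bar z(t))}{\eps}
\]
exist in the norms of $G^*$ and $H$ respectively.
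\end{ass}

The limits need not be linear in $w$. By Lipschitz continuity it suffices to test a countable dense set of directions, so the exceptional set is predictable. We put $h'=g'=0$ on it.

The Hamiltonian is
\[
\Ham(t,z,p,q)=\la h(t,z),p\ra+(g(t,z),q)+l(t,z).
\]
Its subdifferentials are taken jointly in $z=(x,x',u)$.

Let $d_{\mathscr U}$ be the distance to $\mathscr U$. For $u\in\mathscr U$, Clarke's tangent cone is $T_{\mathscr U}(u)=\{v:d_{\mathscr U}^\circ(u;v)\le0\}$. It is a convex cone, and $d_{\mathscr U}(u+\eps v)=o(\eps)$ for each of its elements $v$. Its graph is Borel, since $d^\circ_{\mathscr U}$ is upper semicontinuous. If $\mathscr U$ is convex, then $\mathscr U-u\subset T_{\mathscr U}(u)$.

\subsection{A Variational Inequality for the Cost Functional}

We combine two kinds of variations. Let $\mathcal T$ be the convex cone of $v\in\M(U)$ with $v(t)\in T_{\mathscr U}(\bar u(t))$ almost everywhere. Next, consider finitely many controls $u_i\in\mathcal A$ such that
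\begin{equation}\label{eq:sameg}
g(t,\bar X,\E\bar X,u_i)=g(t,\bar z)\quad\text{almost everywhere},
\end{equation}
and put
\[
\beta_i=h(t,\bar X,\E\bar X,u_i)-h(t,\bar z),\qquad \ell_i=l(t,\bar X,\E\bar X,u_i)-l(t,\bar z).
\]
Let $\mathcal N\subset\M(G^*)\times\R$ be the convex cone of all pairs
\begin{equation}\label{eq:needle}
(\beta,\gamma)=\sum_i\theta_i\Big(\beta_i,\ \E\int_0^T\ell_i\,dt\Big),\qquad\theta_i\ge0,
\end{equation}
obtained in this way.

For $(w,w_T)\in\mathbb W$, define
\begin{equation}\label{eq:Nc}
N(w,w_T)=\big(h'(\cdot\,;w),g'(\cdot\,;w)\big),\qquad
c(w,w_T)=\E\int_0^Tl^+(t,\bar z;w)\,dt+\E\,\Phi^+(\bar z_T;w_T).
\end{equation}
Both maps are positively homogeneous and Lipschitz. For $c$, this holds because the integrands have the square integrable Lipschitz constants $C(1+2\|\bar z\|)$ and $C(1+2\|\bar z_T\|)$.

The maps $h'$ and $g'$ inherit Assumption \ref{ass:state} from the difference quotients. So the variational equation
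\begin{equation}\label{eq:var}
dY=[-AY+h'(t;Y,\E Y,v)+\beta]\,dt+g'(t;Y,\E Y,v)\,dW,\qquad Y(0)=0,
\end{equation}
has a unique solution in $\mathbb S$. In general this equation is nonlinear.

\begin{lem}\label{lem:var}
Let Assumptions \ref{ass:state} and \ref{ass:cost} hold, and let $(\bar u;\bar X)$ be an optimal pair satisfying Assumption \ref{ass:dir}. For all $v\in\mathcal T$ and $(\beta,\gamma)\in\mathcal N$, the solution of \eqref{eq:var} satisfies
\[
c(\Lambda(Y,v))+\gamma\ge0 .
\]
\end{lem}

\begin{proof}
Write $(\beta,\gamma)$ as in \eqref{eq:needle}, and put $(w,w_T)=\Lambda(Y,v)$.

\emph{Step 1: the perturbed control.} Fix a dense sequence in $\mathscr U$. Define $v^\eps$ by letting $\bar u+\eps v^\eps$ be the first term of this sequence within distance $d_{\mathscr U}(\bar u+\eps v)+\eps^2$ of $\bar u+\eps v$. This is an admissible control. Since $d_{\mathscr U}(\bar u+\eps v)\le\eps\|v\|$, dominated convergence gives $v^\eps\to v$ in $\M(U)$.

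Let $\eps\sum\theta_i<1$. Divide $[0,T]$ into $n$ equal intervals. Choose disjoint sets $I_i$ such that $I_i$ occupies the fraction $\eps\theta_i$ of each interval, and put $\chi_i=\eps^{-1}1_{I_i}-\theta_i$. For fixed $\eps$, these functions are bounded uniformly in $n$, and their primitives tend to zero uniformly as $n\to\infty$. Let $y$ solve
\[
dy=\Big(-Ay+\sum_i\chi_i\beta_i\Big)dt,\qquad y(0)=0 .
\]
We claim that $y\to0$ in $\mathbb S$ as $n\to\infty$. By the linear estimate for forcings in $\M(V^*)$ and by density, it suffices to treat $\beta_i\in\M(V)$. In that case $R(t)=\int_0^t\sum\chi_i\beta_i\,ds$ tends to zero in $L^2(\Omega;C([0,T];V))$, as one sees by approximating with step functions. The process $y-R$ solves the linear equation with forcing $-AR$, and the claim follows.

Similarly, $\E\int_0^T\chi_i\ell_i\,dt\to0$. Choose $n=n(\eps)$ so that the corresponding process $y^\eps$ satisfies
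\begin{equation}\label{eq:choice}
\|y^\eps\|_{\mathbb S}+\Big|\sum_i\E\int_0^T\chi_i\ell_i\,dt\Big|\le\eps .
\end{equation}
Put $I=\bigcup I_i$; its measure is $O(\eps)$. Define $u^\eps=u_i$ on $I_i$ and $u^\eps=\bar u+\eps v^\eps$ outside $I$. Let $X^\eps$ be the associated state.

\emph{Step 2: expansion of the state.} The process $\tilde X=\bar X+\eps(Y+y^\eps)$ satisfies
\[
d\tilde X=\Big[-A\tilde X+h(t,\bar z)+\eps h'(t;w)+\sum_i1_{I_i}\beta_i\Big]dt+\big[g(t,\bar z)+\eps g'(t;w)\big]dW .
\]
We regard this as equation \eqref{eq:state} with control $u^\eps$ and a residual $r^\eps$. Put
\[
w^\eps=(Y+y^\eps,\ \E(Y+y^\eps),\ v^\eps),
\]
so that $w^\eps\to w$ in $\M(Z)$. Outside $I$,
\[
\eps^{-1}\|r^\eps_1\|\le C\|w^\eps-w\|+\big\|\eps^{-1}[h(t,\bar z+\eps w)-h(t,\bar z)]-h'(t;w)\big\| .
\]
The last term tends to zero pointwise and is bounded by $2C\|w\|$. On $I$, Lipschitz continuity gives $\eps^{-1}\|r_1^\eps\|\le C(\|w^\eps\|+\|w\|)$. The same bounds, with $g$ in place of $h$, hold for $r_2^\eps$; on $I$ we use \eqref{eq:sameg}. Since the measure of $I$ tends to zero, $\|r^\eps\|_{\mathbb Y}=o(\eps)$. By \eqref{eq:stab},
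\[
\|X^\eps-\bar X-\eps Y\|_{\mathbb S}=o(\eps).
\]

\emph{Step 3: expansion of the cost.} By Step 2, Assumption \ref{ass:cost} and the Cauchy--Schwarz inequality, the process
\[
l(t,X^\eps,\E X^\eps,u^\eps)-l(t,\bar z+\eps w)-\sum_i1_{I_i}\ell_i
\]
has $L^1$ norm $o(\eps)$. On $I$ we use that $1_I(X^\eps-\bar X)$, $1_I\E(X^\eps-\bar X)$ and $\eps1_Iw$ have $\M$ norms $o(\eps)$. Treating $\Phi$ in the same way and using \eqref{eq:choice}, we get
\[
0\le J(u^\eps)-J(\bar u)=\E\int_0^T[l(t,\bar z+\eps w)-l(t,\bar z)]\,dt+\E[\Phi(\bar z_T+\eps w_T)-\Phi(\bar z_T)]+\eps\gamma+o(\eps).
\]
Divide by $\eps$. The difference quotients have integrable majorants by Assumption \ref{ass:cost}, so the reverse Fatou lemma completes the proof.
\end{proof}

\subsection{Stochastic Maximum Principle}

\begin{thm}[{\bf Necessary maximum principle}]\label{thm:nec}
Let Assumptions \ref{ass:state} and \ref{ass:cost} hold, and let $(\bar u;\bar X)$ be an optimal pair of Problem \ref{pro} satisfying Assumption \ref{ass:dir}. Then there is $(\zeta,\eta)\in\mathbb W^*$ such that, with $(p,q)\in\mathbb S\times\M(H)$ the solution of \eqref{eq:adj}, the following hold for almost every $(t,\omega)$:
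\begin{gather}
\zeta(t)\in\partial_\flat\Ham(t,\bar z(t),p(t),q(t)),\qquad\eta\in\partial_\flat\Phi(\bar z_T),\label{eq:incl}\\
(\zeta_u(t),v)\ge0\qquad\text{for all }v\in T_{\mathscr U}(\bar u(t)),\label{eq:normal}
\end{gather}
and
\begin{equation}\label{eq:min}
\Ham(t,\bar z(t),p(t),q(t))\le\Ham(t,\bar X(t),\E\bar X(t),u,p(t),q(t))
\end{equation}
for all $u\in\mathscr U$ with $g(t,\bar X(t),\E\bar X(t),u)=g(t,\bar z(t))$.

In particular, \eqref{eq:incl} holds with $\partial_C$ in place of $\partial_\flat$. It holds with $\partial_L$ if $l$ and $\Phi$ are directionally differentiable along the optimal pair.
\end{thm}

\begin{proof}
Take $N$ and $c$ from \eqref{eq:Nc}, and put
\[
\mathcal C=\Big\{\big(\Lambda(Y^{r+(\beta,0)},v),\,r,\,\gamma\big)\ :\ r\in\mathbb Y,\ v\in\mathcal T,\ (\beta,\gamma)\in\mathcal N\Big\}.
\]
This is a convex cone, being a linear image of one.

We first verify \eqref{eq:pen}. Let $(e,r,\gamma)\in\mathcal C$ arise from $(r,v,\beta,\gamma)$. Let $Y$ solve \eqref{eq:var} with this $v$ and $\beta$, and put $\hat e=\Lambda(Y,v)$. The process $Y^{r+(\beta,0)}$ solves the same equation with the additional forcing $r-N(e)$. Hence \eqref{eq:stab} gives, for every $w\in\mathbb W$,
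\[
\|e-\hat e\|\le K\|r-N(e)\|\le K\big\|(w-e,\,N(w)-r)\big\| .
\]
The constant does not depend on $v$ or $\beta$. By Lemma \ref{lem:var} and the Lipschitz continuity of $c$,
\[
c(w)+\gamma\ge c(w)-c(\hat e)\ge-K\big\|(w-e,\,N(w)-r)\big\| .
\]
Thus Theorem \ref{thm:mult} provides $\sigma=(\zeta,\eta)$ and $\pi\in\mathbb Y^*=\M(G\times H)$.

Let $(p,q)$ solve \eqref{eq:adj}. By \eqref{eq:dual}, the second part of \eqref{eq:mult} reads
\[
\gamma+\E\int_0^T\big[\la\beta,p\ra+(\zeta_u,v)\big]dt+\big\la(p,q)-\pi,\,r\big\ra\ge0 .
\]
Since $r$ is arbitrary, $\pi=(p,q)$. Varying $v$ and $(\beta,\gamma)$ separately, we find
\begin{equation}\label{eq:int}
\E\int_0^T(\zeta_u,v)\,dt\ge0,\qquad
\E\int_0^T\big[\Ham(t,\bar X,\E\bar X,u_1,p,q)-\Ham(t,\bar z,p,q)\big]dt\ge0
\end{equation}
for all $v\in\mathcal T$ and all $u_1\in\mathcal A$ satisfying \eqref{eq:sameg}.

Because the limits in Assumption \ref{ass:dir} exist,
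\[
\big(c+\la\pi,N\ra\big)(w,w_T)=\E\int_0^T\Ham^+(t,\bar z,p,q;w)\,dt+\E\,\Phi^+(\bar z_T;w_T).
\]
In the first part of \eqref{eq:mult}, vary $w$ and $w_T$ one at a time. Lemma \ref{lem:loc}, applied on $([0,T]\times\Omega,\mathscr P)$ and on $(\Omega,\mathscr F_T)$, gives \eqref{eq:incl}.

It remains to localize \eqref{eq:int}. The set of $(t,\omega,v)$ with $v\in T_{\mathscr U}(\bar u(t))$ and $(\zeta_u(t),v)<0$ belongs to $\mathscr P\otimes\mathscr B(U)$. By the measurable projection and selection theorems (Castaing and Valadier, 1977, Chapter III), its projection is measurable for the completion of $\mathscr P$ and carries a measurable selection. Suppose that the projection has positive measure. Restrict the selection to a subset of positive measure on which it is bounded, extend it by zero, and take a predictable version. This contradicts \eqref{eq:int}, so \eqref{eq:normal} holds. The same argument proves \eqref{eq:min}, with the selection extended by $\bar u$. The last assertions follow from Lemma \ref{lem:sub}.
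\end{proof}

\begin{rem}
For G\^ateaux differentiable data, Lemma \ref{lem:sub} gives $\zeta=(\Ham_x,\Ham_{x'},\Ham_u)$ and $\eta=(\Phi_x,\Phi_{x'})$. If $\mathscr U$ is also convex, \eqref{eq:adj} and \eqref{eq:normal} give the necessary maximum principle of Tang and Meng (2016).

If $g$ does not depend on $u$, then \eqref{eq:min} is Pontryagin's minimum condition over all of $\mathscr U$. In general the restriction on $u$ in \eqref{eq:min} is needed, even for smooth data. For example, take $dX=u\,dW$, $X(0)=0$, $\mathscr U=\R$ and $J(u)=\E[X(T)^2-\frac12\int_0^Tu^2dt]$. Then $\bar u=0$ is optimal, while $p=q=0$ and $\Ham=-u^2/2$.
\end{rem}

\begin{rem}\label{rem:strict}
The inclusion \eqref{eq:incl} excludes controls that Clarke's inclusion accepts. Take $dX=u\,dt$, $X(0)=0$, $\mathscr U=\R$, $l=u^2-|x|$ and $\Phi=0$. With $\partial_C$, the control $\bar u=0$ satisfies all the conditions, with $p=q=0$ and $\zeta=0$. With $\partial_\flat$, condition \eqref{eq:normal} forces $p=0$, and hence $\zeta_x=0$. But Lemma \ref{lem:sub}(b) requires $\zeta_x\in\{-1,1\}$. So Theorem \ref{thm:nec} detects that $\bar u$ is not optimal.
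\end{rem}

The usual verification argument also works without derivatives.

\begin{thm}[{\bf Sufficient maximum principle}]
Let Assumptions \ref{ass:state} and \ref{ass:cost} hold, with $\mathscr U$ convex. Suppose that an admissible pair $(\bar u;\bar X)$ and $(\zeta,\eta)\in\mathbb W^*$ satisfy \eqref{eq:adj}, \eqref{eq:incl} and \eqref{eq:normal}. If $\Ham(t,\cdot,p(t),q(t))$ and $\Phi$ are convex for almost every $(t,\omega)$, then $\bar u$ is optimal.
\end{thm}

\begin{proof}
Let $(u;X)$ be admissible, and let $\Delta$ denote the difference between the values along $(u;X)$ and along $(\bar u;\bar X)$. Apply \eqref{eq:dual} with $r=(\Delta h,\Delta g)$ and $v=\Delta u$. This gives
\[
J(u)-J(\bar u)=\E\int_0^T\big[\Delta\Ham-\la\zeta,\Delta z\ra\big]dt+\E\big[\Delta\Phi-(\eta,\Delta z_T)\big]+\E\int_0^T(\zeta_u,\Delta u)\,dt .
\]
For a convex function, $\partial_C$ is the convex subdifferential. Hence the first two terms are nonnegative by Lemma \ref{lem:sub}(a). The third is nonnegative by \eqref{eq:normal}.
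\end{proof}

\subsection{Failure of the Optimality System without Directional Derivatives}

Clarke's deterministic principle needs no directional derivatives. The next theorem shows that the stochastic case is different.

\begin{thm}[{\bf Counterexample}]\label{thm:ex}
There is a problem with $V=H=\R^3$, $\mathscr U=U=\R$, deterministic globally Lipschitz data and no mean-field terms, for which Assumptions \ref{ass:state} and \ref{ass:cost} hold and $\bar u=0$ is optimal, but no $(\zeta,\eta)\in\mathbb W^*$ satisfies \eqref{eq:adj}, \eqref{eq:normal} and
\[
\zeta\in\partial_C\Ham(t,\bar z,p,q),\qquad\eta\in\partial_C\Phi(\bar z_T).
\]
\end{thm}

\begin{proof}
\emph{Step 1: the data.} Let $T=2$, $A=0$, $x_0=0$ and $c_0=\sqrt{2/\pi}$. For $\varrho>0$ and $1\le t\le2$, put
\[
s(\varrho)=\big(\log(e+1/\varrho)\big)^{1/3},\qquad m(t,\varrho)=\tanh\big(s(\varrho)\sin(s(\varrho)t)\big).
\]
Since $s\ge1$ and $\varrho|s'|\le1/(3s^2)$, we have
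\begin{equation}\label{eq:m}
|m|\le1,\qquad\varrho\,|\partial_\varrho m|\le1/s(\varrho).
\end{equation}
Put $M(t,\varrho)=\int_1^tm(\tau,\varrho)\,d\tau$ and
\[
\delta(\varrho)=c_0-c_0\Big(\int_1^2m(t,\varrho)^2dt\Big)^{1/2}+\frac12\int_1^2M(t,\varrho)^2dt .
\]
This function is continuous, bounded and nonnegative. As $\varrho\downarrow0$ we have $s\to\infty$, $\int_1^2m^2dt\to1$ and $|M|\le2\pi/s$. Hence $\delta(\varrho)\to0$. The function
\[
\phi(a)=\int_0^{2|a|}\sup_{0<\varrho\le\tau}\delta(\varrho)\,d\tau
\]
is therefore Lipschitz and $C^1$. It satisfies $\phi(0)=\phi'(0)=0$, and $\phi(a)\ge|a|\delta(|a|)$ for $a\ne0$.

For $t\le1$, set $h=(u,0,0)$, $g=0$ and $l=0$. For $t>1$, set
\[
h=(0,\,mx_1,\,0),\qquad g=(0,\,0,\,mx_1),\qquad l=-(2-t)\,mx_2 .
\]
Here $m=m(t,\varrho)$ with $\varrho=\max(|x_1|,|x_2|)$, and the products are zero when $\varrho=0$. Finally, set
\[
\Phi=|x_3|-c_0x_1+\phi(x_1).
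\]
By \eqref{eq:m}, all these functions are globally Lipschitz, uniformly in $t$.

\emph{Step 2: the control $\bar u=0$ is optimal.} Its state and its cost are zero. For any admissible control, let $a=X_1(1)$. If $a=0$, the state vanishes on $[1,2]$. Otherwise, on that interval,
\[
X_1(t)=a,\qquad X_2(t)=aM(t,|a|),\qquad X_3(t)=a\int_1^tm(\tau,|a|)\,dW(\tau),
\]
because $|M|\le1$ keeps $\varrho$ equal to $|a|$. Given $\mathscr F_1$, the variable $X_3(2)$ is centered Gaussian. Also $\int_1^2(2-t)mM\,dt=\frac12\int_1^2M^2dt$. So the conditional cost is
\[
c_0|a|\Big(\int_1^2m^2dt\Big)^{1/2}-c_0a-\frac a2\int_1^2M^2dt+\phi(a)\ \ge\ \phi(a)-|a|\delta(|a|)\ \ge\ 0 .
\]

\emph{Step 3: there is no multiplier.} Suppose that $(\zeta,\eta)$ exists. Its $x'$ components vanish, and $\eta_x=(-c_0,0,\eta_3)$ with $|\eta_3|\le1$. For $t<1$ we have $\Ham=p_1u$. Thus \eqref{eq:normal} gives $p_1=0$ on $[0,1]$.

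For $1<t<2$,
\[
\Ham=m\,\big[(p_2+q_3)x_1-(2-t)x_2\big].
\]
Clarke's subdifferential at the origin is the convex hull of the limits of nearby gradients, taken outside any fixed null set. By \eqref{eq:m}, the terms containing $\partial_\varrho m$ vanish in these limits. Hence
\[
\zeta_x(t)=\mu(t)\big(p_2+q_3,\ -(2-t),\ 0\big),\qquad|\mu(t)|\le1 .
\]
The second component shows that $\mu$ is predictable.

Put $B(t)=\int_1^t\mu\,d\tau$. The adjoint equation gives
\[
p_2(t)=-\E\Big[\int_t^2(2-\tau)\mu(\tau)\,d\tau\,\Big|\,\mathscr F_t\Big],\qquad p_3(t)=\E[\eta_3\mid\mathscr F_t].
\]
Using $p_1(1)=0$, then the It\^o isometry and Fubini's theorem, we obtain
\begin{equation}\label{eq:contr}
c_0=\E\int_1^2\mu\,(q_3+p_2)\,dt=\E\Big[\eta_3\int_1^2\mu\,dW\Big]-\frac12\E\int_1^2B(t)^2dt .
\end{equation}
By time change, $\int_1^2\mu\,dW$ is a Brownian motion evaluated at a stopping time bounded by $1$. So $\E|\int_1^2\mu\,dW|\le\E|W(1)|=c_0$. Thus \eqref{eq:contr} forces $B=0$, and hence $\mu=0$. But then \eqref{eq:contr} says that $c_0=0$, a contradiction.
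\end{proof}

Step 3 remains valid in any larger filtration for which $W$ is a Brownian motion, with a square integrable martingale orthogonal to $W$ added to \eqref{eq:adj}. Only $\E p_1(1)=0$ is needed there. So such an enlargement does not restore the principle.

\section{An Application: A Nonsmooth Cauchy Problem of Mean-Field Type}

Let $V=H^1(\R^d)$ and $G=H=U=L^2(\R^d)$. Consider
\begin{equation}\label{eq:cauchy}
dy=\big\{\partial_i(a^{ij}\partial_jy)+b\,|y-\E y|+u\big\}\,dt+\big\{\rho\,|y-\E y|+u\big\}\,dW,\qquad y(0)=y_0\in H .
\end{equation}
The coefficients $a^{ij}$, $b$ and $\rho$ are bounded and $\mathscr P\otimes\mathscr B(\R^d)$-measurable. The matrix $(a^{ij})$ is symmetric and uniformly elliptic. We take $\mathscr U=\{u\in H:|u|\le1\text{ a.e.}\}$ and
\[
J(u)=\E\Big[\int_0^T\big(\|y\|_H^2+\|u\|_H^2\big)dt+\|y(T)\|_H^2\Big].
\]
The nonlinear terms are not differentiable where $y=\E y$, and nothing prevents this set from having positive measure.

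\begin{thm}
Let $(\bar u;\bar y)$ be an optimal pair for \eqref{eq:cauchy}. Then there are $(p,q)\in\mathbb S\times\M(H)$ and a $\mathscr P\otimes\mathscr B(\R^d)$-measurable function $\vartheta$ with $|\vartheta|\le1$ such that, with $k=bp+\rho q$,
\begin{gather*}
dp=-\big\{\partial_i(a^{ij}\partial_jp)+\vartheta k-\E[\vartheta k]+2\bar y\big\}\,dt+q\,dW,\qquad p(T)=2\bar y(T),\\
\bar u=\max\big\{-1,\ \min\{1,-\tfrac12(p+q)\}\big\}.
\end{gather*}
Moreover, almost everywhere,
\[
\vartheta=\operatorname{sgn}(\bar y-\E\bar y)\ \text{ on }\{\bar y\ne\E\bar y\},\qquad
\vartheta\in\{-1,1\}\ \text{ on }\{\bar y=\E\bar y,\ k<0\}.
\]
\end{thm}

\begin{proof}
The absolute value defines a Lipschitz map of $L^2(\R^d)$ into itself. It is directionally differentiable by dominated convergence. So Theorem \ref{thm:nec} applies.

Fix $(t,\omega)$ outside the exceptional null set. The directional derivative of the Hamiltonian is $\int_{\R^d}f(\xi,w(\xi))\,d\xi$, where
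\[
f(\xi,w)=k\,j(w_1-w_2)+2\bar y\,w_1+(p+q+2\bar u)\,w_3,\qquad w\in\R^3 .
\]
Here $j(a)=a\operatorname{sgn}(\bar y-\E\bar y)$ if $\bar y\ne\E\bar y$, and $j(a)=|a|$ otherwise. Apply Lemma \ref{lem:loc} in the space variable, and then Lemma \ref{lem:sub}(b). For almost every $\xi$, the vector $\zeta(t,\xi)$ belongs to the limiting subdifferential of $f(\xi,\cdot)$ at zero. Hence
\[
\zeta=(2\bar y+\vartheta k,\ -\vartheta k,\ p+q+2\bar u),
\]
with $\vartheta$ as stated. A measurable choice is $\vartheta=-\zeta_{x'}/k$ where $k\ne0$, and $\vartheta=\operatorname{sgn}(\bar y-\E\bar y)$ elsewhere. Finally, \eqref{eq:normal} says that $\bar u$ is the projection of $-\frac12(p+q)$ onto $\mathscr U$.
\end{proof}

With $G=V$, Theorem \ref{thm:nec} also applies after adding the monotone top-order term $\sum_i\partial_i[(\partial_iy)^+]$ to the drift of \eqref{eq:cauchy}.

\section{Conclusion}

For strongly monotone MF-SPDEs with Lipschitz coefficients and costs as in Assumption \ref{ass:cost}, one-sided directional derivatives of the drift and the diffusion along the optimal pair are enough for an exact maximum principle on the given filtration. If the costs also have directional derivatives, the adjoint inclusion needs no convexification. For general Lipschitz coefficients, the principle with Clarke's subdifferential of the Hamiltonian fails already in dimension three.

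\begin{thebibliography}{99}\small
\bibitem{} Asplund, E. (1968). Fr\'echet differentiability of convex functions. \emph{Acta Math.} 121.
\bibitem{} Bahlali, K., Djehiche, B., Mezerdi, B. (2007). On the stochastic maximum principle in optimal control of degenerate diffusions with Lipschitz coefficients. \emph{Appl. Math. Optim.} 56.
\bibitem{} Bahlali, K., Mezerdi, B., Ouknine, Y. (1996). The maximum principle for optimal control of diffusions with non-smooth coefficients. \emph{Stochastics Stochastics Rep.} 57.
\bibitem{} Bensoussan, A. (1983). Stochastic maximum principle for distributed parameter systems. \emph{J. Franklin Inst.} 315.
\bibitem{} Buckdahn, R., Djehiche, B., Li, J. (2011). A general stochastic maximum principle for SDEs of mean-field type. \emph{Appl. Math. Optim.} 64.
\bibitem{} Castaing, C., Valadier, M. (1977). \emph{Convex Analysis and Measurable Multifunctions}. Springer.
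\bibitem{} Clarke, F. H. (1976). The maximum principle under minimal hypotheses. \emph{SIAM J. Control Optim.} 14.
\bibitem{} Clarke, F. H., Ledyaev, Yu. S., Stern, R. J., Wolenski, P. R. (1998). \emph{Nonsmooth Analysis and Control Theory}. Springer.
\bibitem{} Du, K., Meng, Q. (2010). A revisit to $W^n_2$-theory of super-parabolic backward stochastic partial differential equations in $\R^d$. \emph{Stochastic Process. Appl.} 120.
\bibitem{} Du, K., Meng, Q. (2012). A maximum principle for optimal control of stochastic evolution equations. arXiv:1206.3649.
\bibitem{} Dumitrescu, R., {\O}ksendal, B., Sulem, A. (2017). Stochastic control of mean-field SPDEs with jumps. arXiv:1704.03430.
\bibitem{} Ekeland, I., Lebourg, G. (1976). Generic Fr\'echet-differentiability and perturbed optimization problems in Banach spaces. \emph{Trans. Amer. Math. Soc.} 224.
\bibitem{} Flegel, M. L., Kanzow, C. (2006). A direct proof for M-stationarity under MPEC-GCQ for mathematical programs with equilibrium constraints. In \emph{Optimization with Multivalued Mappings}. Springer.
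\bibitem{} Fuhrman, M., Hu, Y., Tessitore, G. (2013). Stochastic maximum principle for optimal control of SPDEs. arXiv:1302.0286.
\bibitem{} Harder, F., Wachsmuth, G. (2022). M-stationarity for a class of MPCCs in Lebesgue spaces. \emph{J. Math. Anal. Appl.} 512.
\bibitem{} Hu, Y., Liu, G., Tang, S. (2026). Vector- and operator-valued backward stochastic equations with finite-variation drivers and a maximum principle for singular stochastic control in infinite dimensions. arXiv:2610.01545.
\bibitem{} Krylov, N. V., Rozovskii, B. L. (1981). Stochastic evolution equations. \emph{J. Soviet Math.} 16.
\bibitem{} L\"u, Q., Zhang, X. (2012). General Pontryagin-type stochastic maximum principle and backward stochastic evolution equations in infinite dimensions. arXiv:1204.3275.
\bibitem{} Mehlitz, P., Wachsmuth, G. (2018). The limiting normal cone to pointwise defined sets in Lebesgue spaces. \emph{Set-Valued Var. Anal.} 26.
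\bibitem{} Menoukeu-Pamen, O., Tangpi, L. (2023). Maximum principle for stochastic control of SDEs with measurable drifts. \emph{J. Optim. Theory Appl.} 197.
\bibitem{} Meyer, C., Susu, L. M. (2017). Optimal control of nonsmooth, semilinear parabolic equations. \emph{SIAM J. Control Optim.} 55.
\bibitem{} Mezerdi, B. (1988). Necessary conditions for optimality for a diffusion with a non-smooth drift. \emph{Stochastics} 24.
\bibitem{} Peng, S. (1990). A general stochastic maximum principle for optimal control problems. \emph{SIAM J. Control Optim.} 28.
\bibitem{} Spille, J. B., Stannat, W. (2026a). A novel approach to Peng's maximum principle for McKean--Vlasov stochastic differential equations. arXiv:2602.12006.
\bibitem{} Spille, J. B., Stannat, W. (2026b). Peng's maximum principle for McKean--Vlasov stochastic differential equations with common noise. arXiv:2606.06193.
\bibitem{} Stegall, C. (1978). Optimization of functions on certain subsets of Banach spaces. \emph{Math. Ann.} 236.
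\bibitem{} Tang, M., Meng, Q. (2016). Forward and backward mean-field stochastic partial differential equation and optimal control. arXiv:1610.02486.
\bibitem{} Urrea, F., Treum\'un, E. (2026). Pontryagin maximum principle for non-smooth state-constrained control problems over Wasserstein spaces. arXiv:2609.17197.
\end{thebibliography}

\end{document}
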